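# Sharp Conditions for the Stability and Accuracy of Noisy Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy Metropolis–Hastings algorithm, or Monte Carlo within Metropolis, replaces an intractable density by unbiased estimates that are redrawn at every iteration. Medina-Aguayo, Lee and Roberts proved that it inherits geometric ergodicity from the exact chain when the normalised estimates and their first negative moments tend uniformly to one. We replace this sufficient condition by a characterisation. For uniformly integrable estimates, positive recurrence is inherited from every geometrically ergodic chain if and only if one functional, built from a truncated variance and a logarithmic lower tail, tends to zero. Geometric ergodicity is inherited if and only if, in addition, some negative moment is bounded over the state space, with order and bound allowed to depend on the sample size. The same functional gives the exact worst-case order of the error in the invariant distribution. For averages of $N$ estimates with bounded variance and a mild lower tail, this error is $O(1/N)$, where earlier perturbation bounds give $O(N^{-1/2})$.

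**Keywords:** Monte Carlo within Metropolis; Geometric ergodicity; Positive recurrence; Perturbation bounds; Asymptotic bias.

## 1 Introduction

### 1.1 The noisy algorithm

Let $\pi$ be a probability distribution on a space $\mathcal X$ with a countably generated $\sigma$-field, let $q$ be a proposal kernel, and let
$$r(x,y):=\frac{\pi(dy)q(y,dx)}{\pi(dx)q(x,dy)}.$$
As in Tierney (1998), $0<r(x,y)=1/r(y,x)<\infty$ on a symmetric set, and $r=0$ elsewhere. Each measurable $a:\mathcal X^2\to[0,1]$ defines a Markov kernel
$$P_af(x):=f(x)+\int q(x,dy)\,a(x,y)\{f(y)-f(x)\}.$$
The choice $\alpha:=1\wedge r$ gives the Metropolis–Hastings kernel $P:=P_\alpha$, called the *marginal* kernel.

Suppose that the density of $\pi$ at $x$ can only be observed after multiplication by a random *weight* $W_{x,N}\sim Q_{x,N}$, where
$$W_{x,N}>0,\qquad \mathbb E[W_{x,N}]=1,$$
and $N$ measures computational effort. Particle filters provide such weights. So does importance sampling, for which
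$$W_{x,N}=\frac1N\sum_{i=1}^NW_x^{(i)},\qquad W_x^{(i)}\text{ independent copies of a weight }W_x.\tag{1}$$
The *noisy* algorithm (O'Neill et al., 2000; Beaumont, 2003) estimates the density afresh at both the current and the proposed state. Its kernel is $\tilde P_N:=P_{\tilde\alpha_N}$, with
$$\tilde\alpha_N(x,y):=\mathbb E\Big[1\wedge r(x,y)\frac UW\Big],\qquad (W,U)\sim Q_{x,N}\otimes Q_{y,N}.\tag{2}$$
Unlike the pseudo-marginal chain (Andrieu and Roberts, 2009), it cannot be trapped by one large weight. However, it may have no invariant distribution, and when it has one, $\tilde\pi_N$ say, this usually differs from $\pi$.

### 1.2 Marginal chains and earlier results

Our basic assumption is the following.

> **(P1)** $P$ is $\varphi$-irreducible and aperiodic, and $PV\le\lambda V+b\mathbf 1_C$ for some $V:\mathcal X\to[1,\infty)$, $\lambda\in(0,1)$, $b<\infty$ and small set $C$.

Write $\Pi f:=\pi(f)$ and $\|A\|_V:=\sup_x\sup_{|f|\le V}|Af(x)|/V(x)$. Under (P1), $\pi(V)\le b/(1-\lambda)$, and there are $R<\infty$ and $\tau<1$ with
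$$\|P^n-\Pi\|_V\le R\tau^n,\qquad n\ge0.\tag{3}$$
We call $(\lambda,b,R,\tau)$ the *marginal constants*. Total variation is normalised as $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$.

Medina-Aguayo, Lee and Roberts (2016), henceforth MLR, introduced two conditions. We follow the numbering of their 2015 arXiv version.

> **(W1)** For every $\delta>0$, $\ \sup_x\mathbb P[|W_{x,N}-1|\ge\delta]\to0$ as $N\to\infty$.
>
> **(W2)** $\sup_x\mathbb E[W_{x,N}^{-1}]\to1$ as $N\to\infty$.

Their main result, Theorem 3.2, is that (P1), (W1) and (W2) make $\tilde P_N$ geometrically ergodic for large $N$. Their Theorem 3.3 exchanges (W2) for the bound $qV\le KV$. With a further minorisation condition they prove that $\tilde\pi_N\to\pi$.

For averages with bounded moments of order $1+p$, their Proposition 4.1 states the rate $N^{-p/(2+p)}\log N$. Its proof uses $\mathbb E|W_{x,N}-1|^{1+p}=O(N^{-p})$, which for non-degenerate weights holds only if $p\le1$. Medina-Aguayo, Rudolf and Schweizer (2020) later obtained the rate $N^{-1/2}$ from bounded second and inverse second moments. Related perturbation bounds, all based on a distance between the exact and perturbed kernels, appear in Ferré et al. (2013), Alquier et al. (2016), Rudolf and Schweizer (2018) and Negrea and Rosenthal (2021).

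A different comparison was proposed by Nicholls et al. (2012). Assuming a normal approximation for the estimated log-ratio, they couple the noisy chain with the exact penalty method of Ceperley and Dewing (1999). They find separation times of order $N$ and infer a bias of order $1/N$. Their argument does not establish that $\tilde\pi_N$ exists or bound its distance to $\pi$. Bias corrections motivated by such exact algorithms are studied by Medina-Aguayo (2017). We borrow from Nicholls et al. the idea of comparing with an exact chain other than $P$.

### 1.3 Objectives of the article

Three questions are addressed.

1. Which weights make the noisy chain positive recurrent for large $N$, for every marginal chain satisfying (P1)?
2. Which weights make it geometrically ergodic?
3. What is the true order of $\|\tilde\pi_N-\pi\|_{TV}$?

One quantity enters all three answers. For a weight $W$ define
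$$\chi(W):=\mathbb E\Big[\frac{(W-1)^2}{1\vee W}\Big],\qquad \ell(W):=\sup_{t\ge1}\,t\,\mathbb P[W\le e^{-t}],\qquad\Delta(W):=\chi(W)+\ell(W),$$
and put $\chi_N:=\sup_x\chi(W_{x,N})$ and $\Delta_N:=\sup_x\Delta(W_{x,N})$.

For uniformly integrable weights, the answer to the first question is exactly $\Delta_N\to0$. The second requires in addition one negative moment, of any order. The answer to the third is $\Delta_N$, in the worst case.

### 1.4 Outline of the paper

Section 2 gives examples in which noise destroys stability. Section 3 proves the inheritance theorem and derives its converse from those examples. Section 4 contains matching upper and lower bounds for the error of $\tilde\pi_N$. Lemmas and propositions are proved in Appendix A, which opens with the standard facts (F1)–(F5) that we use.

## 2 Motivating examples

### 2.1 A tree with long proposals

Fix $\nu>0$, integers $n_k\ge2$ and reals $t_k\ge\nu n_k$, for $k\ge1$. Let $\mathcal X$ consist of a root $o$ and the states $(k,m)$ with $k,m\ge1$. We call $k$ the *arm* and $m$ the *height*, and identify $(k,0)$ with $o$. The target is proportional to $1$ at $o$ and to $2^{-k}e^{-\nu m}$ at $(k,m)$.

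From $o$, the state $(k,1)$ is proposed with probability $2^{-k}/4$, and its Hastings ratio is $e^{-\nu}$. From $(k,m)$ the following moves along the arm are proposed.

| New height | Proposal probability | Hastings ratio |
|---|---|---|
| $m+1$ | $1/4$ | $e^{-\nu}$ |
| $m-1$ | $1/4$ | $e^{\nu}$ |
| $m+n_k$ | $1/4$ | $e^{-t_k}$ |
| $m-n_k$, if $m>n_k$ | $e^{\nu n_k-t_k}/4$ | $e^{t_k}$ |

Any remaining proposal mass is placed on the current state.

**Proposition 2.1.** *For all such parameters, the marginal chain satisfies (P1).*

The marginal chain is stable because it rejects enough long forward moves, a mechanism also present in an example of Liu et al. (2026). An underestimate of the current density lets these moves through.

### 2.2 Transience and slow returns

Drop the index $N$, and let all states of arm $k$ carry the same weight law. Write $\xi_k:=\log(U/W)$ for two independent draws from that law. The weight at $o$ is arbitrary.

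**Proposition 2.2.** *Let $c\in(0,1]$ and let $t_k\ge c$ for all $k$. One can choose $\nu$ and $(n_k)$, depending only on $c$ and $(t_k)$, so that the noisy chain is transient whenever $t_k\mathbb P[\xi_k\ge t_k]\ge c$ for at least one $k$.*

MLR (Proposition 2.2) found transience for particular two-point weights. Here any non-degenerate law can be used. By taking $t_k$ large, the weights can even equal one with probability arbitrarily close to one.

Much rarer underestimates already affect the return time $T_o$ to the root.

**Proposition 2.3.** *Let $\nu=1$, $t_k\ge4$ and $n_k=\lfloor t_k/2\rfloor$. If $\tilde\alpha\ge\alpha/2$, then the noisy chain satisfies*
$$\mathbb P_o[T_o>n_k]\ge\frac{2^{-k}}{64e}\,\mathbb P[\xi_k\ge t_k],\qquad k\ge1.$$

### 2.3 Ties in the acceptance ratio

Let $\pi$ and $q(x,\cdot)$ be uniform on two points, and take weights as in (1) with finite positive variance. Then $r\equiv1$, and $\alpha-\tilde\alpha_N=\mathbb E[(1-U/W)_+]$ is at least of order $N^{-1/2}$, by the central limit theorem and Fatou's lemma. A bound proportional to the distance between $\tilde P_N$ and $P$ therefore cannot improve on $N^{-1/2}$ in general.

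## 3 Inheritance of recurrence and geometric ergodicity

### 3.1 Conditions on the lower tail

The following two conditions replace (W1) and (W2).

> **(L1)** $\Delta_N\to0$ as $N\to\infty$.
>
> **(L2)** For each sufficiently large $N$ there is $\sigma_N>0$ with $\sup_x\mathbb E[W_{x,N}^{-\sigma_N}]<\infty$.

No uniformity in $N$ is required in (L2).

**Theorem 3.1.** *Assume (P1). There is $\Delta_*>0$, depending only on the marginal constants, such that whenever $\Delta_N\le\Delta_*$:*

*i. the noisy chain is aperiodic and positive Harris recurrent;*

*ii. if also $\sup_x\mathbb E[W_{x,N}^{-\sigma}]<\infty$ for some $\sigma>0$, it is geometrically ergodic, with drift function $V^s$ for some $s\in(0,1]$.*

*In particular, (L1) and (L2) imply geometric ergodicity for all large $N$.*

Three lemmas are needed. The first also shows that (W2) by itself implies (L1) and (L2), so Theorem 3.1 contains the main theorem of MLR.

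**Lemma 3.1.** *Every weight satisfies*
$$\chi(W)\le\mathbb E|W-1|\le\sqrt{2\chi(W)},\qquad\mathbb P[W\le e^{-1}]\le3\chi(W),$$
$$\Delta(W)\le5\,\mathbb E[-\log W]\le5\log\mathbb E[W^{-1}].$$
*Moreover, (W1) is equivalent to $\chi_N\to0$.*

With $W$ and $U$ as in (2), define
$$\hat\alpha_N(x,y):=\mathbb E[W\wedge r(x,y)U],\qquad d_N:=\tilde\alpha_N-\hat\alpha_N.$$
The function $\hat\alpha_N$ is the conditional acceptance rate of the stationary pseudo-marginal chain, for which the inequality $\hat\alpha_N\le\alpha$ is due to Andrieu and Vihola (2015, 2016). We use it to define an exact chain on $\mathcal X$. Its advantage over $\alpha$ is that $d_N$ is non-negative and of second order in the noise.

**Lemma 3.2.** *The kernel $P_{\hat\alpha_N}$ is $\pi$-reversible, and $(1-\sqrt{2\chi_N})\,\alpha\le\hat\alpha_N\le\alpha$. If $\alpha(x,y)=0$ then $d_N(x,y)=0$. Otherwise*
$$0\le d_N(x,y)\le\min\Big\{\chi_N,\ \frac{3\Delta_N}{1+\log(1/\alpha(x,y))}\Big\}.$$

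Let $u(x,y):=\log\{V(y)/V(x)\}$. We call two acceptance functions $(a,\hat a)$ an *$(\eta,\varepsilon)$-pair* if $P_{\hat a}$ leaves $\pi$ invariant and
$$(1-\eta)\alpha\le\hat a\le\alpha\wedge a,\qquad\sup_x\int q(x,dy)\,(a-\hat a)(1+u_+)\le\varepsilon.$$
Here and below the arguments $(x,y)$ are omitted inside integrals.

**Lemma 3.3.** *Assume (P1). There is $c_*>0$, depending only on the marginal constants, such that $P_a$ is aperiodic and positive Harris recurrent for every $(\eta,\varepsilon)$-pair with $\eta+\varepsilon\le c_*$. If in addition*
$$B_\sigma:=\sup_x\int q(x,dy)\,(a-\hat a)\,e^{\sigma u_+}<\infty\quad\text{for some }\sigma>0,$$
*then $P_a$ is geometrically ergodic, with drift function $V^s$ for some $s\in(0,1]$.*

*Proof of Theorem 3.1.* By (P1),
$$\int q(x,dy)\,\alpha e^u\le\frac{PV(x)}{V(x)}\le1+b.\tag{4}$$
Where $\alpha>0$ we have $u=\log(1/\alpha)+\log(\alpha e^u)$, and so $u_+\le\log(1/\alpha)+\alpha e^u$. Lemma 3.2 and (4) give
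$$\int q(x,dy)\,d_N(1+u_+)\le3\Delta_N+(1+b)\chi_N\le(4+b)\Delta_N.\tag{5}$$
Thus $(\tilde\alpha_N,\hat\alpha_N)$ is a $(\sqrt{2\Delta_N},(4+b)\Delta_N)$-pair, and (i) follows from Lemma 3.3.

For (ii), we may assume $\sigma\le1$. Let $M:=\sup_x\mathbb E[W_{x,N}^{-\sigma}]$, which is at least one. Since $1\wedge z\le z^\sigma$ and $\mathbb E[U^\sigma]\le1$,
$$\tilde\alpha_N\le1\wedge Mr^\sigma\le M\alpha^\sigma.\tag{6}$$
By Jensen's inequality and (4),
$$B_\sigma\le1+M\sup_x\int q(x,dy)(\alpha e^u)^\sigma\le1+M(1+b)^\sigma,$$
so the second part of Lemma 3.3 applies. ∎

### 3.2 A logarithmic condition on the proposal

Assumptions on the lower tail can be dropped if the proposal does not increase $\log V$ too much on average.

> **(P1°)** (P1) holds and $K_0:=\sup_x\int q(x,dy)\,u_+(x,y)<\infty$.

This is weaker than the condition $qV\le KV$ of MLR.

**Theorem 3.2.** *Assume (P1°) and (W1). For all large $N$, the noisy chain is aperiodic and positive Harris recurrent. It is also geometrically ergodic if $qV^\sigma\le KV^\sigma$ for some $\sigma>0$ and $K<\infty$.*

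*Proof.* By Lemma 3.2, $(\tilde\alpha_N,\hat\alpha_N)$ is a $(\sqrt{2\chi_N},(1+K_0)\chi_N)$-pair, and $\chi_N\to0$ by Lemma 3.1. The additional hypothesis gives $B_\sigma\le1+K$. Apply Lemma 3.3. ∎

### 3.3 Necessity of the conditions

Like (W1) and (W2), conditions (L1) and (L2) refer only to a family of weight laws. We now show that they are optimal among conditions of this kind.

Consider a family $\{Q_{\theta,N}:\theta\in\Theta,\ N\ge1\}$, and read the suprema in our conditions as suprema over $\theta$. An *instance* of the family is a marginal chain satisfying (P1), together with weight kernels $Q_{x,N}=Q_{\theta(x),N}$ for a labelling $\theta(\cdot)$ that does not depend on $N$. The family *preserves* a property if, in every instance, the noisy chain has that property for all large $N$. The threshold may depend on the instance. State-independent weights correspond to a one-point set $\Theta$.

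We only exclude families in which part of the unit mean escapes to infinity.

> **(U)** $\lim_{K\to\infty}\limsup_{N\to\infty}\sup_\theta\mathbb E[W_{\theta,N}\mathbf 1_{\{W_{\theta,N}>K\}}]=0$.

Bounded variances imply (U). So does (W1), by Lemma 3.1 and the inequality $W\mathbf 1_{\{W>2\}}\le2|W-1|$.

**Theorem 3.3.** *Assume (U).*

*i. The family preserves positive recurrence if and only if (L1) holds. If (L1) fails, there is a single instance whose noisy chain is transient for infinitely many $N$.*

*ii. The family preserves geometric ergodicity if and only if (L1) and (L2) hold.*

*Proof.* Sufficiency is Theorem 3.1.

Suppose (L1) fails. Choose $N_k\uparrow\infty$, labels $\theta_k$ and $c_0>0$ such that $W_k\sim Q_{\theta_k,N_k}$ has $\Delta(W_k)\ge c_0$. By (U), after passing to a subsequence, $W_k$ converges in distribution to some $W_\infty\ge0$ with mean one. Primes denote independent copies, and $\xi_k:=\log(W_k'/W_k)$. There are two cases.

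- If $W_\infty$ is not constant, then $\mathbb P[W_\infty'>e^tW_\infty]>0$ for some $t>0$. The portmanteau theorem gives $\liminf_k\mathbb P[\xi_k\ge t]>0$. Take $t_k:=t$.
- If $W_\infty=1$, then $\chi(W_k)\to0$. For large $k$ there is therefore $s_k\ge1$ with $s_k\mathbb P[W_k\le e^{-s_k}]\ge c_0/2$, while $\mathbb P[W_k'\ge e^{-1/2}]\ge1/2$. Take $t_k:=s_k/2$, so that $t_k\mathbb P[\xi_k\ge t_k]\ge c_0/8$.

In both cases, after discarding finitely many terms, $t_k\mathbb P[\xi_k\ge t_k]\ge c$ for all $k$ and some $c\in(0,1]$. Take the tree of Proposition 2.2, and give arm $k$ the label $\theta_k$ and the root any label. This is an instance by Proposition 2.1, and $\tilde P_{N_k}$ is transient for every $k$. This proves (i), and shows that (L1) is necessary in (ii).

Now suppose (L1) holds and (L2) fails. There is an infinite set $\mathcal N$ of indices $N$ for which $\chi_N\le1/8$ and $\sup_\theta\mathbb E[W_{\theta,N}^{-\sigma}]=\infty$ for every $\sigma>0$. For these $N$, Lemmas 3.1 and 3.2 give $\mathbb P[W_{\theta,N}>e^{-1}]\ge1/2$ and $\tilde\alpha_N\ge\alpha/2$.

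Let $(N_k)$ list each element of $\mathcal N$ infinitely often. For every $k$ there are $\theta_k$ and $t_k\ge4k^2$ with
$$\mathbb P[W_{\theta_k,N_k}\le e^{-t_k-1}]\ge e^{-t_k/k},$$
since otherwise the negative moments of order $1/(2k)$ would be bounded in $\theta$. Take the tree of Proposition 2.3 with these labels, and fix $N\in\mathcal N$. Along the indices with $N_k=N$,
$$\mathbb P_o[T_o>n_k]\ge\frac{2^{-k}e^{-t_k/k}}{128e}=e^{-o(n_k)},$$
because $n_k\ge2k^2$ and $t_k\le2n_k+2$. Hence $T_o$ has no exponential moment. By (F4), $\tilde P_N$ is not geometrically ergodic. ∎

### 3.4 Arithmetic averages

For weights of the form (1), the conditions can be read from a single draw. The first two below are from MLR. The third is much weaker than (W4).

> **(W3)** The family $\{W_x\}_x$ is uniformly integrable.
>
> **(W4)** For some $M,\beta>0$, $\ \sup_x\mathbb P[W_x\le w]\le Mw^\beta$ for all $w>0$.
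>
> **(L3)** For some $M,\beta>0$, $\ \sup_x\mathbb P[W_x\le e^{-t}]\le Mt^{-\beta}$ for all $t\ge1$.

Define
$$\omega_N:=\sup_x\mathbb E\Big[\frac{(W_x-1)^2}{N}\wedge|W_x-1|\Big].$$

**Proposition 3.1.** *For weights as in (1):*

*i. $\omega_N/(2e)\le\chi_N\le4e\,\omega_N$;*

*ii. (L3) implies $\Delta_N=O(\omega_N)$;*

*iii. (L1) is equivalent to (W3) and (L3) together, and (L2) is equivalent to (W4).*

Condition (W3) gives $\omega_N\to0$, hence (W1) and (U). Theorem 3.3 then has the following consequence.

**Corollary 3.1.** *Under (W3), arithmetic averages preserve positive recurrence if and only if (L3) holds. They preserve geometric ergodicity if and only if (W4) holds.*

The sufficiency of (W4) is Corollary 3.1 of MLR.

### 3.5 Remarks on the results

For averages of a state-independent weight $W$, (W3) is automatic. The two criteria become $\mathbb E|\log W|^\beta<\infty$ for some $\beta>0$, and $\mathbb E[W^{-\beta}]<\infty$ for some $\beta>0$. A bounded $W$ with $\mathbb P[W\le e^{-t}]\sim1/\log t$ shows that (P1) and (W1) alone do not even guarantee recurrence.

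For general weights, (L1) and (L2) are strictly weaker than (W2). Let $E$ be a standard exponential variable. Let $W_N$ equal $c_Ne^{-NE}$ with probability $N^{-2}$ and $c_N$ otherwise, where $c_N\ge1$ makes the mean one. Then $\mathbb E[-\log W_N]\le1/N$, and $\mathbb E[W_N^{-\sigma}]$ is finite exactly when $\sigma<1/N$. Geometric ergodicity is preserved, although every fixed negative moment is eventually infinite.

## 4 Accuracy of the noisy invariant distribution

### 4.1 An upper bound in total variation

**Theorem 4.1.** *Assume (P1) and $\Delta_N\le\Delta_*$. There is $D$, depending only on the marginal constants, such that for all $x\in\mathcal X$ and $n\ge1$,*
$$\Big\|\frac1n\sum_{j=0}^{n-1}\tilde P_N^j(x,\cdot)-\pi\Big\|_{TV}\le D\Big\{\Delta_N+\frac{\log(2nV(x))}{n}\Big\}.$$
*In particular,*
$$\|\tilde\pi_N-\pi\|_{TV}\le D\,\Delta_N.$$
*If instead (P1°) and (W1) hold, both bounds hold for large $N$ with $\chi_N$ in place of $\Delta_N$, and with $D$ depending also on $K_0$.*

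By Lemma 3.1, the error is at most a constant times $\sup_x\mathbb E[-\log W_{x,N}]$, the bias of the estimated log-density. Under (P1°) it is at most a constant times $\sup_x\operatorname{Var}(W_{x,N})$. Neither bound requires the noisy chain to be geometrically ergodic.

The result rests on the next lemma. Its proof truncates the usual Poisson equation argument, because we have no moment bound for $\log V$ under $\tilde\pi_N$.

**Lemma 4.1.** *Assume (P1), and let $(a,\hat a)$ be an $(\eta,\varepsilon)$-pair with $\eta+\varepsilon\le c_*$. There is $D_0$, depending only on the marginal constants, such that for all $x$ and $n$,*
$$\Big\|\frac1n\sum_{j=0}^{n-1}P_a^j(x,\cdot)-\pi\Big\|_{TV}\le D_0\Big\{\varepsilon+\frac{\log(2nV(x))}{n}\Big\}.$$

The first-order quantity $\eta$ does not appear on the right. This removes the obstacle of Section 2.3.

*Proof of Theorem 4.1.* Apply Lemma 4.1 to the pairs found in the proofs of Theorems 3.1 and 3.2. By (F2), the averaged law converges to $\tilde\pi_N$ as $n\to\infty$. ∎

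### 4.2 A matching lower bound

Let $\pi(m)\propto e^{-m}$ on $\{0,1,2,\dots\}$. Let $q^{(0)}$ propose each neighbouring state with probability $1/4$, and the current state otherwise. For $t\ge4$ and $n:=\lfloor t/2\rfloor$, obtain $q^{(t)}$ from $q^{(0)}$ by transferring holding mass to two new moves:
$$q^{(t)}(0,n)=\tfrac14,\qquad q^{(t)}(n,0)=\tfrac14e^{n-t}.$$
Then $r(0,n)=e^{-t}$.

**Theorem 4.2.** *These marginal chains satisfy (P1) with common marginal constants, and the chain with proposal $q^{(0)}$ satisfies (P1°). Give state $0$ an arbitrary weight $W$, and every other state the weight one. The noisy chains have unique invariant distributions $\tilde\pi^{(t)}$, and for an absolute constant $c>0$,*
$$\|\tilde\pi^{(0)}-\pi\|_{TV}\ge c\,\chi(W),\qquad\sup_{t\in\{0\}\cup[4,\infty)}\|\tilde\pi^{(t)}-\pi\|_{TV}\ge c\,\{1\wedge\Delta(W)\}.$$

*Proof.* Take $V(m)=e^{m/2}$. For $m\ge1$ we have $PV(m)\le\{1-(1-e^{-1/2})^2/4\}V(m)$. Also $PV(0)\le2$ and $P(0,0)\ge1/2$, so (F5) provides common constants. For $q^{(0)}$, every proposed move has $u_+\le1/2$.

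Each noisy chain is irreducible, has bounded jumps, and agrees with the marginal chain outside a finite set. It is therefore positive recurrent, by (F2).

Fix $t$, put $n=1$ if $t=0$, and drop the indices $t$ and $N$. Let $g(m):=m\wedge n$ and $f:=g-P_{\hat\alpha}g$. Since $\hat\alpha\le\alpha$, the moves in either direction contribute at most $1/4+ne^{-n}/4$ to $|f|$, and the two directions have opposite signs. Hence $|f|\le1/2$.

We have $\pi(f)=0$, and $d(m,\cdot)=0$ for $m\ge1$. Invariance of $\tilde\pi$ then gives
$$\|\tilde\pi-\pi\|_{TV}\ge\tilde\pi(f)=\tilde\pi\big((\tilde P-P_{\hat\alpha})g\big)\ge\tilde\pi(0)\,\frac{n\,d(0,n)}4 .$$
As $\pi(0)>1/2$, either $\tilde\pi(0)\ge1/4$ or $\|\tilde\pi-\pi\|_{TV}\ge1/4$. In both cases
$$\|\tilde\pi-\pi\|_{TV}\ge\tfrac14\min\{1,\ n\,d(0,n)/4\}.\tag{7}$$

With $r=r(0,n)<1$, the identity $\mathbb E[W]=1$ gives
$$d(0,n)=\mathbb E\big[(1-W)\{(1\wedge r/W)-r\}\big].$$
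The integrand is $r(1-W)^2/W$ when $W\ge r$, and $(1-W)(1-r)$ when $W\le r$.

For $t=0$ we have $r=e^{-1}$, so $d(0,1)\ge\chi(W)/e$. Since $\chi(W)\le2$, (7) yields the first bound. For $t\ge4$,
$$n\,d(0,n)\ge n(1-e^{-t})^2\,\mathbb P[W\le e^{-t}]\ge\tfrac18\,t\,\mathbb P[W\le e^{-t}].$$
For $1\le t<4$, Lemma 3.1 gives $t\,\mathbb P[W\le e^{-t}]\le12\chi(W)$. These estimates and (7) yield the second bound. ∎

### 4.3 Rates of convergence

**Corollary 4.1.** *Let the weights be as in (1). Assume (P1), (W3), and either (L3) or (P1°). Then $\|\tilde\pi_N-\pi\|_{TV}=O(\omega_N)$. In particular, if $\sup_x\mathbb E[W_x^{1+p}]<\infty$ for some $p>0$, then*
$$\|\tilde\pi_N-\pi\|_{TV}=O\big(N^{-\min\{p,1\}}\big).$$

*Proof.* Combine Theorem 4.1 with Proposition 3.1, and use $(y^2/N)\wedge|y|\le|y|^{1+p}N^{-p}$ for $p\le1$. ∎

By Theorem 4.2 and Proposition 3.1(i), the fixed proposal $q^{(0)}$ attains the order $\omega_N$ for every law of a single draw at state $0$. For a non-degenerate law, $\omega_N\ge\omega_1/N>0$, so no moment assumption gives a rate faster than $1/N$. If $\mathbb P[W>w]$ is of order $w^{-1-p'}$ with $p<p'<1$, then $\omega_N$ is of order $N^{-p'}$. The exponent $\min\{p,1\}$ is therefore optimal for every $p$.

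The upper bounds also tolerate biased estimates, a case that MLR suggest for further study.

**Proposition 4.1.** *Suppose the algorithm uses the weights $e^{h_N(x)}W_{x,N}$, with $h_N$ measurable, and let $\zeta_N:=\sup h_N-\inf h_N$. Then Theorem 3.1 and the two displayed bounds of Theorem 4.1 hold with $\Delta_N+\zeta_N$ in place of $\Delta_N$, after adjusting $\Delta_*$ and $D$.*

*In particular, suppose (P1) holds and the algorithm uses the reciprocals $1/W_{x,N}$ of the averages (1). If $\sup_x\mathbb E[W_x^2]<\infty$ and $\sup_x\mathbb E[W_{x,N_0}^{-2}]<\infty$ for some $N_0$, then the noisy chain is geometrically ergodic for large $N$, and $\|\tilde\pi_N-\pi\|_{TV}=O(1/N)$.*

The last case is the doubly intractable setting of Medina-Aguayo, Rudolf and Schweizer (2020, Corollary 16). Under the same moment assumptions their bound is $O(N^{-1/2})$.

## 5 Discussion

Three features of the weights play separate roles. The truncated variance $\chi$ controls the error caused by ordinary proposals. The tail functional $\ell$ controls the effect of proposals that the marginal chain would almost always reject: a move with acceptance probability $e^{-t}$ may take of order $t$ iterations to undo. A negative moment is needed only to give these excursions exponential tails, which explains why its order and size do not matter.

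The necessity statements and lower bounds are worst-case statements over marginal chains. A particular chain may be stable under weaker assumptions, as Theorem 3.2 shows. Our conditions are also uniform in the state. For noise that grows in the tails of $\pi$, Medina-Aguayo, Rudolf and Schweizer (2020) use weighted bounds and restricted chains. We have not treated that case.

## Appendix A Proofs

### A.1 Standard facts on Markov chains

Let $G$ be a $\varphi$-irreducible kernel. A set is *petite* if some mixture of the powers $G^n(x,\cdot)$ dominates one non-zero measure for all $x$ in the set. Theorem numbers in (F1)–(F4) refer to Meyn and Tweedie (2009).

**(F1)** If $G$ is aperiodic and $GV\le\lambda V+b\mathbf 1_C$, with $V\ge1$ finite, $\lambda<1$ and $C$ petite, then $G$ has an invariant distribution and satisfies a bound of the form (3) (Theorems 15.0.1 and 16.0.1).

**(F2)** Suppose $GL\le L-\gamma+b\mathbf 1_S$, where $\gamma>0$, $S$ is petite, and $L\ge0$ is finite everywhere and bounded on $S$. Then $G$ is positive Harris recurrent (Theorem 11.3.4). An aperiodic positive Harris chain converges in total variation from every state (Theorem 13.3.3).

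**(F3)** If $G$ is periodic, it moves cyclically through at least two disjoint sets whose union has full measure under every irreducibility measure (Theorem 5.4.4).

**(F4)** For an irreducible, geometrically ergodic chain on a countable space, the return time to any state has an exponential moment (Theorem 15.1.1).

**(F5)** Suppose $V\ge1$, $GV\le\lambda V$ off a point $o$ with $\lambda<1$, $GV(o)\le b$, and $G(o,\{o\})\ge1/2$. Then (3) holds for $G$, with $R$ and $\tau$ depending only on $\lambda$ and $b$ (Baxendale, 2005, Theorem 1.1).

### A.2 Section 2

*Proof of Proposition 2.1.* The chain is irreducible and $P(o,\{o\})\ge3/4$. Sets of height at most $m_0$ are small, since $P^{m_0}(x,\{o\})\ge4^{-m_0}$ on them.

Let $V(k,m):=e^{\nu m/2}$. At height $m\ge1$, the two short moves contribute $-(1-e^{-\nu/2})^2/4=:\lambda_0-1$ to $PV/V-1$. If $m>n_k$, the two long moves contribute
$$-\tfrac14e^{\nu n_k-t_k}(1-e^{-\nu n_k/2})^2\le0.$$
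If $m\le n_k$, the long forward move adds at most $\frac14e^{-t_k+\nu(m+n_k)/2}\le\frac14$ to $PV$. Finally $PV(o)\le2$.

Thus $PV\le\lambda_0V+2$ everywhere. So (P1) holds with $\lambda=(1+\lambda_0)/2$, $b=2$ and $C=\{V\le4/(1-\lambda_0)\}$. ∎

*Proof of Proposition 2.2.* Set
$$c_1:=c(1-e^{-c})^2,\qquad n_k:=\lceil4t_k/c_1\rceil,\qquad\nu:=c_1^2/48.$$
Then $4\le n_k\le8t_k/c_1$ and $\nu n_k\le c_1t_k/6$, so the parameters are admissible. Fix an arm with $t\,\mathbb P[\xi\ge t]\ge c$ and drop its index.

While the height exceeds $n$, its increments are those of a random walk with bounded steps. Their mean is at least
$$-\tfrac14+\tfrac n4(A-e^{\nu n}B),\qquad A:=\mathbb E[1\wedge e^{\xi-t}],\quad B:=\mathbb E[e^{-t}\wedge e^\xi]\le e^{-t}.$$
Write $A-B=\mathbb E[H(\xi)]$, where $H(z):=(1\wedge e^{z-t})-(e^{-t}\wedge e^z)$. Direct calculation gives
$$H(z)+H(-z)=\begin{cases}e^{-t}(e^z+e^{-z}-2),&0\le z\le t,\\(1-e^{-t})(1-e^{-z}),&z\ge t.\end{cases}$$
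As $\xi$ is symmetric, $A-B\ge(1-e^{-t})^2\,\mathbb P[\xi\ge t]\ge c_1/t$. On the other hand, since $t^2e^{-t/2}\le3$,
$$(e^{\nu n}-1)B\le\nu n\,e^{\nu n-t}\le\frac{c_1}6\,te^{-t/2}\le\frac{c_1}{2t}.$$
The mean increment is therefore at least $-1/4+nc_1/(8t)\ge1/4$. With positive probability the height stays above $n$ and tends to infinity. The noisy chain is irreducible, so it is transient. ∎

*Proof of Proposition 2.3.* The move from $o$ to $(k,1)$ has probability at least $2^{-k}/(8e)$. The move from there to $(k,n_k+1)$ has probability at least $\mathbb P[\xi_k\ge t_k]/4$. In the next $n_k$ steps, no long backward move is proposed with probability at least $1-n_ke^{-n_k}/4\ge1/2$. On these events the height stays positive. ∎

### A.3 Section 3

Write $\psi(w):=(w-1)^2/(1\vee w)$, $\Psi(z):=z^2\wedge|z|$ and $F(z):=e^{-z}-1+z$. The function $F(z)/z^2$ is decreasing, and $F(z)/z$ is increasing for $z>0$. Consequently, for $w>0$ and $z\ge-1$,
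$$\tfrac12\Psi(w-1)\le\psi(w)\le\Psi(w-1),\qquad e^{-1}\Psi(z)\le F(z)\le\Psi(z).\tag{8}$$

*Proof of Lemma 3.1.* The first line follows from $\psi(w)\le|w-1|$, from the Cauchy–Schwarz inequality with $\mathbb E[1\vee W]\le2$, and from $\psi(w)\ge1/3$ for $w\le e^{-1}$.

Let $j(w):=w-1-\log w\ge0$, so that $\mathbb E[j(W)]=\mathbb E[-\log W]$. We have $j\ge\psi/2$. For $w\le1$ this follows from the series of $-\log w$, and for $w\ge1$ from $\log w\le(w-w^{-1})/2$. If $t\ge1$ and $w\le e^{-t}$, then $j(w)\ge F(t)\ge t/e$. Hence $\Delta(W)\le(2+e)\mathbb E[j(W)]$. Jensen's inequality completes the second line.

Finally, $\mathbb E|W-1|=2\mathbb E[(1-W)_+]\le2\delta+2\mathbb P[|W-1|\ge\delta]$. Together with Markov's inequality and the first line, this proves the equivalence. ∎

*Proof of Lemma 3.2.* If $r=0$, all three acceptance functions vanish. Otherwise $\hat\alpha_N(x,y)=r(x,y)\hat\alpha_N(y,x)$, which gives detailed balance. Clearly $\hat\alpha_N\le\mathbb E[W]\wedge r\mathbb E[U]=\alpha$. By Lemma 3.1,
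$$\hat\alpha_N\ge\alpha\,\mathbb E[W\wedge U]\ge\alpha\{1-\mathbb E[(1-W)_+]-\mathbb E[(1-U)_+]\}\ge\alpha(1-\sqrt{2\chi_N}).$$

Put $\phi(w):=1\wedge(rU/w)$. Since $W$ has mean one and is independent of $U$,
$$d_N=\mathbb E[(1-W)\phi(W)]=\mathbb E\big[(1-W)\{\phi(W)-\phi(1)\}\big].$$
The function $\phi$ is non-increasing, and $w\phi(w)$ is non-decreasing. Therefore
$$0\le\phi(1)-\phi(w)\le(1-w^{-1})\phi(1)\quad(w\ge1),\qquad0\le\phi(w)-\phi(1)\le(1-w)\phi(w)\quad(w\le1).$$
It follows that
$$0\le d_N\le\mathbb E[\psi(W)\phi(W\wedge1)]\le\chi(W).$$

Let $t:=\log(1/\alpha)$. If $t\le2$, this already gives $(1+t)d_N\le3\Delta(W)$. If $t>2$, then $r=e^{-t}$. On $\{W>e^{-t/2}\}$ we have $\phi(W\wedge1)\le Ue^{-t/2}$, and on the complement both $\psi(W)$ and $\phi$ are at most one. Thus
$$(1+t)d_N\le(1+t)\Big\{e^{-t/2}\chi(W)+\frac{2\ell(W)}t\Big\}\le3\Delta(W).\qquad∎$$

*Proof of Lemma 3.3.* Let $\gamma:=(1-\lambda)/4$, choose $n_*\ge1$ with $R\tau^{n_*}b/(1-\lambda)\le1/4$, and set
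$$c_*:=\min\Big\{\gamma,\ \frac1{5(n_*+1)},\ \frac1{4n_*(2+b)^{n_*}}\Big\}.$$
Write $\hat P:=P_{\hat a}$ and $d:=a-\hat a\ge0$.

*Irreducibility and aperiodicity.* Since $a\ge\alpha/2$, we have $(I+P_a)/2\ge P/4$. By (3), $P$ is $\pi$-irreducible. Taking powers shows that $P_a$ is $\pi$-irreducible and that $C$ is petite for $P_a$.

Suppose $P_a$ is periodic. By (F3), some cyclic set contains a point $x$ with $V(x)\le\pi(V)\le b/(1-\lambda)$. The one-step total variation distance between $P_a$ and $P$ is at most $\eta+\varepsilon$ at every state. So for $j\in\{n_*,n_*+1\}$,
$$\|P_a^j(x,\cdot)-\pi\|_{TV}\le\tfrac14+j(\eta+\varepsilon)<\tfrac12.$$
This is impossible, because these two laws are mutually singular.

*Positive recurrence.* As $0\le\alpha-\hat a\le\eta$,
$$\hat PV\le PV+\eta V\le(1-3\gamma)V+b\mathbf 1_C.\tag{9}$$
Using $u\le e^u-1$ and $d\ge0$,
$$P_a\log V(x)-\log V(x)=\int q(x,dy)(\hat a+d)\,u\le\frac{\hat PV(x)}{V(x)}-1+\varepsilon.\tag{10}$$
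By (9), the right side is at most $-\gamma+b\mathbf 1_S(x)$, where $S:=C\cap\{V\le b/\gamma\}$. Now apply (F2).

*Geometric ergodicity.* Let $0<s\le1\wedge(\sigma/2)$. For every real $z$ we have $(e^{sz}-1)/s\le e^z-1$. For $z\ge0$ we also have
$$\frac{e^{sz}-1}s\le z+\frac s2z^2e^{sz}\le z+\frac{4s}{\sigma^2}e^{\sigma z}.$$
Apply the first bound to the part $\hat a$ of $a$, and the second, with $z=u_+$, to the part $d$. This gives
$$\frac1s\Big\{\frac{P_aV^s}{V^s}-1\Big\}\le\frac{\hat PV}V-1+\varepsilon+\frac{4sB_\sigma}{\sigma^2}.$$
Choose $s$ so that the last term is at most $\gamma$. Then (9) yields $P_aV^s\le(1-s\gamma)V^s+sb\mathbf 1_C$, and (F1) applies. ∎

*Proof of Proposition 3.1.* (i) Fix $x$. Let $Y:=W_x-1$, $\omega:=N\mathbb E[\Psi(Y/N)]\le2$ and $v:=\mathbb E[F(Y/N)]$. By (8), $\omega/e\le Nv\le\omega$. Independence and $\mathbb E[Y]=0$ give
$$\mathbb E[F(W_{x,N}-1)]=(1+v)^N-1\in[\omega/e,\ e^\omega-1]\subseteq[\omega/e,\ 4\omega].$$
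Use (8) again and take the supremum over $x$.

(ii) Choose $t_0\ge2$ such that $4M(t/2)^{-\beta}\le t^{-\beta/2}$ for $t\ge t_0$. If $t\ge t_0$ and $W_{x,N}\le e^{-t}$, at least half of the draws are at most $2e^{-t}\le e^{-t/2}$. For $N\ge4/\beta$, a union bound gives
$$t\,\mathbb P[W_{x,N}\le e^{-t}]\le t\,2^N\,\mathbb P[W_x\le e^{-t/2}]^{N/2}\le t^{1-\beta N/4}\le2^{1-\beta N/4}.$$
For $1\le t\le t_0$, the left side is at most $3t_0\chi_N$ by Lemma 3.1. Hence
$$\Delta_N\le(1+3t_0)\chi_N+2^{1-\beta N/4}.$$
If $\omega_1=0$, all weights equal one and $\Delta_N=0$. Otherwise $\omega_N\ge\omega_1/N$ eventually dominates the last term, and (i) finishes the proof.

(iii) With $Y_x:=W_x-1$, for every $K>0$,
$$\sup_x\mathbb E[|Y_x|\mathbf 1_{\{|Y_x|>N\}}]\le\omega_N\le\frac{K^2}N+\sup_x\mathbb E[|Y_x|\mathbf 1_{\{|Y_x|>K\}}].$$
So (W3) is equivalent to $\omega_N\to0$. By (i) and (ii), (L1) implies (W3), and (W3) with (L3) implies (L1).

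Next, $\mathbb P[W_x\le w]^N\le\mathbb P[W_{x,N}\le w]$. Thus $\Delta_N<\infty$ for a single $N$ implies (L3) with $\beta=1/N$. By the same inequality and Markov's inequality, (L2) implies (W4). Conversely, (W4) bounds $\mathbb E[W_x^{-\beta/2}]$ uniformly in $x$, and $W_{x,N}\ge W_x^{(1)}/N$ then gives (L2). ∎

### A.4 Section 4

*Proof of Lemma 4.1.* Keep the notation of the proof of Lemma 3.3. The symbol $\lesssim$ hides factors that depend only on the marginal constants.

*Step 1: mixing of $\hat P$.* By (4), $\|\hat P-P\|_V\le(2+b)\eta$. By (P1) and (9), both kernels have norm at most $1+b$. Telescoping gives
$$\|\hat P^{n_*}-P^{n_*}\|_V\le n_*(2+b)^{n_*}\eta\le\tfrac14.$$
Since $b/(1-\lambda)\ge\pi(V)\ge1$, it follows that $\|\hat P^{n_*}-\Pi\|_V\le1/2$. Because $\hat P\Pi=\Pi\hat P=\Pi$, iteration yields
$$\|\hat P^j(z,\cdot)-\pi\|_{TV}\le\hat R\,V(z)\,2^{-j/n_*},\qquad j\ge0,\ z\in\mathcal X,\tag{11}$$
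where $1\le\hat R\lesssim1$.

*Step 2: a truncated moment.* Let
$$\mu:=\frac1n\sum_{j<n}P_a^j(x,\cdot),\qquad\delta:=\varepsilon+\frac{\log(2nV(x))}n.$$
We may assume $\delta<1$. Put $V_\delta:=1+\delta V$. Since $\log\{V_\delta(y)/V_\delta(z)\}\le u_+(z,y)$, the calculation (10) applies to $V_\delta$. With (9) it gives
$$P_a\log V_\delta-\log V_\delta\le-3\gamma\frac{\delta V}{1+\delta V}+b\delta+\varepsilon.$$
In particular, every $P_a^j\log V_\delta(x)$ is finite. Summing over $n$ steps and using $\log V_\delta\ge0$,
$$3\gamma\,\mu\Big(\frac{\delta V}{1+\delta V}\Big)\le b\delta+\varepsilon+\frac{\log(2V(x))}n\le(b+1)\delta.$$
Therefore
$$\mu(1\wedge\delta V)\lesssim\delta.\tag{12}$$

*Step 3: a truncated Poisson equation.* Let $J:=\lceil n_*\log_2(1/\delta)\rceil$. Then $J\lesssim1/\delta$. Since $1/\delta\le2n$, also $J\lesssim\log(2n)\le n\delta$. For measurable $f$ with $0\le f\le1$, define
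$$g:=\sum_{j<J}\{\hat P^jf-\pi(f)\},\qquad h:=\sum_{j<J}\big(1\wedge\hat RV2^{-j/n_*}\big).$$
By (11), $|g|\le h$. Moreover $h\le J$ and $h\lesssim V$, so $h\lesssim\delta^{-1}(1\wedge\delta V)$. By (12), $\mu(h)\lesssim1$.

For states $z,y$, let $i:=\lceil n_*u_+(z,y)/\log2\rceil$. When $j\ge i$, the $j$th term of $h(y)$ is at most the $(j-i)$th term of $h(z)$. Hence
$$h(y)\le h(z)+i\le h(z)+1+2n_*u_+(z,y),$$
and consequently
$$|(P_a-\hat P)g(z)|\le\int q(z,dy)\,d(z,y)\{h(z)+h(y)\}\le2\varepsilon\{h(z)+n_*\}.\tag{13}$$

As $g-\hat Pg=f-\hat P^Jf$, we have
$$f-\pi(f)=\{\hat P^Jf-\pi(f)\}+(P_a-\hat P)g+(g-P_ag).$$
Integrate each term against $\mu$.

- By (11) and (12), the first has absolute value at most $\mu(1\wedge\hat R\delta V)\lesssim\delta$.
- By (13) and $\mu(h)\lesssim1$, the second has absolute value $\lesssim\varepsilon\le\delta$.
- The third telescopes to $\{g(x)-P_a^ng(x)\}/n$, whose absolute value is at most $2J/n\lesssim\delta$.

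Taking the supremum over $f$ completes the proof. ∎

*Proof of Proposition 4.1.* Drop the index from $\zeta_N$. The new acceptance function $a$ satisfies $e^{-\zeta}\tilde\alpha_N\le a\le e^\zeta\tilde\alpha_N$. Take $\hat a:=e^{-\zeta}\hat\alpha_N$, which still satisfies detailed balance. Then
$$(1-\zeta-\sqrt{2\Delta_N})\,\alpha\le\hat a\le\alpha,\qquad0\le a-\hat a\le e^\zeta d_N+2\alpha\sinh\zeta.$$
By (4), (5) and $u_+\le e^u$, this is a pair with
$$\eta=\zeta+\sqrt{2\Delta_N},\qquad\varepsilon=e^\zeta(4+b)\Delta_N+2(2+b)\sinh\zeta.$$
Under a negative moment bound, (6) gives $a\le e^\zeta M\alpha^\sigma$, so $B_\sigma<\infty$ as before. Lemmas 3.3 and 4.1 prove the first claim.

For the second, let $m_{x,N}:=\mathbb E[W_{x,N}^{-1}]\ge1$ and write $1/W_{x,N}=m_{x,N}W'_{x,N}$. The weight $W'_{x,N}$ has mean one and first negative moment $m_{x,N}$. By Lemma 3.1, both $\zeta_N$ and $\sup_x\Delta(W'_{x,N})$ are at most $5\sup_x(m_{x,N}-1)$. Splitting at $1/2$,
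$$m_{x,N}-1=\mathbb E\Big[\frac{(W_{x,N}-1)^2}{W_{x,N}}\Big]\le\frac{2\operatorname{Var}(W_x)}N+\mathbb E[W_{x,N}^{-2}]^{1/2}\,\mathbb P[W_{x,N}<\tfrac12]^{1/2}.$$
The moment $\mathbb E[W_{x,N}^{-2}]$ is non-increasing for $N\ge N_0$ (MLR, Lemma 3.5(iii)). With $m_2:=\sup_x\mathbb E[W_x^2]$, we have $\mathbb E[e^{-sW_x}]\le e^{-s+s^2m_2/2}$ for $s\ge0$. Chernoff's bound with $s=1/(2m_2)$ gives $\mathbb P[W_{x,N}<1/2]\le e^{-N/(8m_2)}$. Hence $\sup_x(m_{x,N}-1)=O(1/N)$, and the first claim applies. ∎
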